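\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$\medskip}

\begin{document}

\title{Barabanov norms and regularity for the max algebraic joint spectral radius: direct proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, from the definitions, of the theorem of Guglielmi, Mason and Wirth that a compact set of nonnegative matrices generating an irreducible max algebraic semigroup has a weighted maximum norm as a Barabanov norm. The $j$th weight is the upper limit of the largest entry in column $j$ of the normalised products. The proof needs no max algebraic spectral theory and no combinatorics of cycles. We then obtain the Lipschitz and Hoelder continuity theorems of the same authors from a single sharp inequality, whose proof takes a few lines.
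\end{abstract}

\section{Introduction}
The joint spectral radius (JSR) measures the fastest exponential growth of products drawn from a set of matrices. A Barabanov norm displays this growth in one step, from every initial vector. In conventional algebra such norms exist for compact irreducible sets \cite{Bar}, and Wirth used them to prove local Lipschitz continuity of the JSR \cite{Wirth}. Related norms for matrices preserving a cone appear in \cite{GP,MW}. Over the max algebra, the JSR has been studied in \cite{Gaub,Lur1,Lur2,MP,Pep}. Guglielmi, Mason and Wirth \cite{GMW} proved that a compact set $\Psi$ generating an irreducible semigroup has a Barabanov norm $\max_j v_j|x_j|$. They also proved that the JSR is locally Lipschitz where it is positive, and locally Hoelder everywhere.

Their proof of the existence theorem, the only one we know of, rests on two earlier theorems. One identifies the JSR with the maximal cycle geometric mean of the entrywise maximum $S$ of $\Psi$ \cite{Gaub,MP}. The other is the max version of the Perron--Frobenius theorem \cite{Bapat}, which supplies $v$. This second citation carries the difficulty: when $\Psi$ is a single matrix, the norm exists exactly when there is a positive left max eigenvector. The usual elementary proofs of the two theorems decompose walks into cycles, select a critical cycle and study the heaviest paths leaving it.

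In this paper we prove the existence theorem without either result and without these constructions. Of the cycle mean we use only that it is homogeneous and lies between the largest diagonal entry and the largest entry. The idea of taking an upper limit over long products belongs to the conventional theory \cite{Bar,Wirth}; the closest account is \cite[Section~2]{Breu}, where boundedness of the products comes from Burnside's theorem. In the max algebra one inequality between entries gives boundedness, and the limit reduces to $n$ scalar sequences. Related results are the passage from bounded orbits to eigenvectors in \cite[Section~3.1]{GG} and the boundedness theorems for irreducible semigroups in \cite{DR,LP,MW}.

For regularity, \cite{GMW} offers two arguments. One bounds the eccentricity of Barabanov norms by compactness, and the other studies the cycle means locally, treating the Lipschitz and Hoelder cases separately. We replace both by the remark that a cycle of large weight has no small entry. This also gives explicit constants. No cited result is used in any of our proofs.

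Section~\ref{sec:bg} fixes notation, and Section~\ref{sec:jsr} records two immediate consequences of the definitions. The main theorem is proved in Section~\ref{sec:bar}, which also covers the finiteness property. Section~\ref{sec:reg} treats regularity, and Section~\ref{sec:conc} concludes. Theorem numbers in \cite{GMW} refer to the arXiv version of May 2017.

\section{Background}
\label{sec:bg}
Inequalities between vectors or matrices are entrywise, as is the absolute value $|x|$. We write $v\gg0$ if all entries of $v$ are positive. A norm $\nu$ on $\R^n$ is \emph{monotone} if $|x|\le|y|$ implies $\nu(x)\le\nu(y)$. For matrices we always use $\|A\|=\max_{i,j}|a_{ij}|$.

\medskip
\noindent\emph{Products and cycle means}

The max algebraic product of nonnegative matrices, or of a matrix and a vector, is given by $(B\otimes C)_{il}=\max_j b_{ij}c_{jl}$. Thus
\begin{equation}\label{eq:prod}
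b_{ij}c_{jl}\le (B\otimes C)_{il}\le\|B\|\,\|C\|.
\end{equation}
A \emph{walk} of length $k\ge1$ is a sequence of indices $i_0,\dots,i_k$, and its \emph{$B$-weight} is $b_{i_0i_1}\cdots b_{i_{k-1}i_k}$. It is \emph{closed} if $i_0=i_k$, and is a \emph{cycle} if moreover $i_1,\dots,i_k$ are distinct, which forces $k\le n$. The \emph{maximal cycle geometric mean} $\mu(B)$ is the maximum of $(b_{i_0i_1}\cdots b_{i_{k-1}i_k})^{1/k}$ over all cycles. Clearly
\begin{equation}\label{eq:mu}
b_{ii}\le\mu(B)\le\|B\|,\qquad \mu(tB)=t\mu(B)\quad(t\ge0).
\end{equation}

\noindent\emph{Irreducibility and convex hulls}

A matrix $G\in\R^{n\times n}_+$, $n\ge2$, is \emph{irreducible} if for all $i,j$ some walk from $i$ to $j$ has positive $G$-weight. The \emph{max-convex hull} of a set of matrices consists of the entrywise maxima of finite families $\alpha_1B_1,\dots,\alpha_pB_p$, where each $B_l$ is in the set, $\alpha_l\ge0$ and $\max_l\alpha_l=1$.

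\section{Elementary properties of the joint spectral radius}
\label{sec:jsr}
Throughout, $\Psi$ and $\Phi$ are nonempty compact subsets of $\R^{n\times n}_+$. A \emph{product of length $m\ge1$} is an element of
\[
\Psi^m_\otimes=\{A_1\otimes\cdots\otimes A_m\mid A_1,\dots,A_m\in\Psi\}.
\]
The products and the identity form the semigroup $\mathcal S(\Psi)$. It is called \emph{irreducible} if the max-convex hull of some $\Psi^m_\otimes$ contains an irreducible matrix. As in \cite{GMW}, the JSR is defined by
\begin{equation}\label{eq:jsr}
\mu(\Psi)=\limsup_{m\to\infty}\Big(\max_{B\in\Psi^m_\otimes}\mu(B)\Big)^{1/m},
\end{equation}
so that $\mu(t\Psi)=t\mu(\Psi)$ for $t\ge0$. We write $S=S(\Psi)$ for the matrix with entries $s_{ij}=\max_{A\in\Psi}a_{ij}$. A norm $\nu$ on $\R^n$ is a \emph{Barabanov norm} for $\Psi$ if
\begin{equation}\label{eq:bar}
\max_{A\in\Psi}\nu(A\otimes x)=\mu(\Psi)\,\nu(x)\qquad\text{for all }x\in\R^n_+ .
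\end{equation}

For $n=1$, the JSR is the $1$-Lipschitz function $\max\Psi$, and $|x|$ is a Barabanov norm. We therefore assume $n\ge2$. The identity is then reducible, so allowing $m=0$ in the definition of irreducibility, as \cite{GMW} does, changes nothing.

\begin{lemma}\label{lem}
\begin{itemize}
\item[(i)] If $B\in\Psi^m_\otimes$, then $b_{ii}\le\mu(\Psi)^m$ for all $i$.
\item[(ii)] If $\mathcal S(\Psi)$ is irreducible, then for all $i,j$ there is a product $C$ with $c_{ij}>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The $q$th max algebraic power of $B$ lies in $\Psi^{mq}_\otimes$, and its $(i,i)$ entry is at least $b_{ii}^q$. Apply \eqref{eq:mu} and \eqref{eq:jsr}.

(ii) Let $G$ be irreducible and in the max-convex hull of $\Psi^m_\otimes$. Take a walk from $i$ to $j$ of positive $G$-weight. For each step, some element of $\Psi^m_\otimes$ is positive in the corresponding position. Multiply these elements in order and use \eqref{eq:prod}.
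\end{proof}

\section{Barabanov Norms and Irreducibility}
\label{sec:bar}
We now prove the main theorem, which is \cite[Theorem~4.5]{GMW} together with a formula for the weights. Let
\[
u_j(m)=\max\{b_{ij}\mid B\in\Psi^m_\otimes,\ 1\le i\le n\}
\]
be the largest entry that occurs in column $j$ of a product of length $m$.

\begin{theorem}\label{thm:bar}
Let $\Psi\subset\R^{n\times n}_+$ be compact, with $\mathcal S(\Psi)$ irreducible. Then $\mu(\Psi)>0$, the numbers
\begin{equation}\label{eq:v}
v_j=\limsup_{m\to\infty}\frac{u_j(m)}{\mu(\Psi)^m}
\end{equation}
are finite and positive, and $\nu(x)=v^T\otimes|x|=\max_jv_j|x_j|$ is a monotone Barabanov norm for $\Psi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem}, some product has a positive diagonal entry, and hence $\mu(\Psi)>0$. Rescale so that $\mu(\Psi)=1$.

Given $i,j$, fix a product $C$ with $c_{ji}>0$. By Lemma~\ref{lem}(i), every product $B$ satisfies
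\[
b_{ij}c_{ji}\le(B\otimes C)_{ii}\le1 .
\]
So the products are bounded and $v$ is finite.

If $v=0$, there is a $p$ such that all products of length at least $p$ have norm at most $1/2$. A product $B$ of length $m\ge p$ splits into $\lfloor m/p\rfloor$ of these, so $\mu(B)\le\|B\|\le2^{-\lfloor m/p\rfloor}$. This contradicts $\mu(\Psi)=1$. Hence $v\ne0$.

Splitting off the last factor of a product gives $u_j(m+1)=\max_iu_i(m)s_{ij}$. An upper limit commutes with a finite maximum, so
\begin{equation}\label{eq:eig}
v_j=\max_i v_is_{ij}\qquad(1\le j\le n).
\end{equation}
In particular $v^T\otimes C\le v^T$ for all $C\in\Psi$, and hence for all products $C$. Choose $i$ with $v_i>0$ and, given $j$, a product $C$ with $c_{ij}>0$. Then $v_j\ge v_ic_{ij}>0$. Thus $v\gg0$ and $\nu$ is a monotone norm. Finally, for $x\in\R^n_+$,
\begin{equation}\label{eq:last}
\max_{A\in\Psi}\nu(A\otimes x)=\max_{i,j}v_is_{ij}x_j=\max_jv_jx_j=\nu(x),
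\end{equation}
where the first maximum is attained because each $s_{ij}$ is attained in $\Psi$.
\end{proof}

Before rescaling, \eqref{eq:eig} reads $v^T\otimes S=\mu(\Psi)v^T$. So the positive left eigenvector from which \cite{GMW} starts is here a by-product. Line \eqref{eq:last} applies equally to any other positive solution of this equation.

\medskip
\noindent\emph{Reducible sets}

If $\mu(\Psi)>0$, formula \eqref{eq:v} gives a Barabanov norm whenever one exists. Indeed, let $N$ be any Barabanov norm and let $e_j$ be the $j$th unit vector. Iterating \eqref{eq:bar} gives $\max_{B\in\Psi^m_\otimes}N(B\otimes e_j)=\mu(\Psi)^mN(e_j)$. By equivalence of norms, $0<v_j<\infty$. The derivation of \eqref{eq:eig} and \eqref{eq:last} then goes through unchanged.

\subsection{Finiteness Property}
In \cite[Theorem~4.7]{GMW} the finiteness property is deduced from the action of $\Psi$ on the faces of the unit ball of $\nu$, followed by a block triangular reduction. It can instead be read off from the standard argument for the known identity $\mu(\Psi)=\mu(S)$ \cite{Gaub,MP}. We include that argument, since Section~\ref{sec:reg} uses the identity. It does not depend on Theorem~\ref{thm:bar}.

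\begin{proposition}\label{prop:fin}
For every compact $\Psi$ we have $\mu(\Psi)=\mu(S)$, and some product $P$ of length $k\le n$ satisfies $\mu(P)^{1/k}=\mu(\Psi)$.
\end{proposition}
\begin{proof}
Put $\lambda=\mu(S)$. Cutting at repeated indices splits a closed walk into cycles, so a closed walk of length $\ell$ has $S$-weight at most $\lambda^\ell$. If $B\in\Psi^m_\otimes$, each $b_{ij}$ is at most the $S$-weight of some walk of length $m$ from $i$ to $j$. Joining these walks around a cycle gives $\mu(B)\le\lambda^m$. Hence $\mu(\Psi)\le\lambda$.

Take a cycle $i_0,\dots,i_k$ of $S$-weight $\lambda^k$, and choose $A_l\in\Psi$ agreeing with $S$ in position $(i_{l-1},i_l)$. Then $P=A_1\otimes\cdots\otimes A_k$ satisfies $\lambda^k\le p_{i_0i_0}\le\mu(P)\le\lambda^k$. Lemma~\ref{lem}(i) gives $\lambda\le\mu(\Psi)$.
\end{proof}

The exponent $1/k$ is left out of the statement in \cite{GMW}, whose proof normalises $\mu(\Psi)$ to $1$.

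\section{Regularity of the joint spectral radius}
\label{sec:reg}
The Hausdorff distance $\mathcal H(\Psi,\Phi)$ is the least $\delta$ such that each matrix in either set is within $\delta$, in the norm $\|\cdot\|$, of a matrix in the other. The operator norm used in \cite{GMW} dominates $\|\cdot\|$, so the bounds below also hold for the distance used there.

\begin{theorem}\label{thm:reg}
If $\Psi$ and $\Phi$ are compact and all entries of their matrices are at most $M$, then
\begin{equation}\label{eq:reg}
\max\{\mu(\Psi),\mu(\Phi)\}^{n-1}\,|\mu(\Psi)-\mu(\Phi)|\le M^{n-1}\,\mathcal H(\Psi,\Phi).
\end{equation}
\end{theorem}
\begin{proof}
By scaling and symmetry, assume that $M=1$ and $\lambda:=\mu(\Psi)\ge\mu(\Phi)$. Put $\delta=\mathcal H(\Psi,\Phi)$. The left side of \eqref{eq:reg} is at most $\lambda^n$, so we may assume $\delta<\lambda^n$.

By Proposition~\ref{prop:fin}, some cycle of length $k\le n$ has $S$-weight $\lambda^k$. The entries $s_{ij}$ on this cycle are at most $1$, so each is at least their product $\lambda^k\ge\lambda^n$. The corresponding entries of $T=S(\Phi)$ therefore satisfy
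\[
t_{ij}\ge s_{ij}-\delta\ge(1-\delta\lambda^{-n})\,s_{ij}.
\]
Taking geometric means around the cycle gives $\mu(\Phi)=\mu(T)\ge(1-\delta\lambda^{-n})\lambda$, which is \eqref{eq:reg}.
\end{proof}

Theorems 4.10 and 5.3 of \cite{GMW} follow at once.

\begin{corollary}\label{cor}
Let $\Psi$, $\Phi$ and $M$ be as in Theorem~\ref{thm:reg}.
\begin{itemize}
\item[(i)] We have $|\mu(\Psi)-\mu(\Phi)|\le M^{1-1/n}\,\mathcal H(\Psi,\Phi)^{1/n}$. So the JSR is locally Hoelder continuous of order $1/n$ on the space of all nonempty compact sets.
\item[(ii)] If $\mu(\Psi)\ge c>0$, then $|\mu(\Psi)-\mu(\Phi)|\le(M/c)^{n-1}\,\mathcal H(\Psi,\Phi)$. So the JSR is locally Lipschitz continuous on the compact sets with positive JSR, and in particular on those generating an irreducible semigroup.
\end{itemize}
\end{corollary}
\begin{proof}
Bound the maximum in \eqref{eq:reg} from below by $|\mu(\Psi)-\mu(\Phi)|$ for (i), and by $c$ for (ii). One value of $M$ serves on a whole neighbourhood of a given set $\Psi_0$. If $\mu(\Psi_0)>0$, then by (i) the value $c=\mu(\Psi_0)/2$ serves on a smaller neighbourhood. Irreducibility implies $\mu(\Psi_0)>0$ by Lemma~\ref{lem}.
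\end{proof}

The familiar perturbation of a nilpotent shift shows that \eqref{eq:reg} is sharp.

\begin{example}
For $0\le\delta\le M$, let $A_\delta$ have the entry $M$ in positions $(i,i+1)$, the entry $\delta$ in position $(n,1)$, and zeros elsewhere. Then $\mu(A_\delta)^n=M^{n-1}\delta$. Hence $\Psi=\{A_\delta\}$ and $\Phi=\{A_0\}$ give equality in \eqref{eq:reg} and in Corollary~\ref{cor}(i).
\end{example}

Thus neither the Hoelder exponent nor its constant can be improved. The Hoelder statement of \cite{GMW} has to be read locally, as in the abstract of the published version: by homogeneity, a global estimate would have exponent $1$, which the example excludes. For the conventional JSR, a bound of the same shape as Corollary~\ref{cor}(i), in the spectral norm and with an extra factor $n(2n+1)$, was recently proved by a different method in \cite[Theorem~2.3]{CS}.

\section{Concluding Remarks}
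\label{sec:conc}
A max algebraic Barabanov norm can be read directly from the columns of long products, with no spectral theory. The Lipschitz and Hoelder properties of the JSR are two cases of one inequality, which needs no special norm. Together with Proposition~\ref{prop:fin}, these results recover all four theorems of \cite{GMW}. The propositions in that paper on induced norms and on strict monotonicity have not been revisited here.

\end{document}
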